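# Online Allocation with Non-Interactive Local Privacy: Tight Regret for a Fixed Number of Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhou, Mushsharat and Ren obtain regret $\widetilde O(\sqrt T/\epsilon)$ for online allocation under local differential privacy (LDP), using reports that depend on the current dual price. We determine the cost of removing this feedback. Fix $m\ge2$ resources with budgets proportional to the horizon $T$. Let $\epsilon\le1$ and $\delta\le c/T$ for a small constant $c$, and allow overspending with probability $\zeta\le1/T$. If no report may depend on other reports, the minimax regret under i.i.d. arrivals is

$$\Theta\Big(T\min\Big\{1,\Big(\frac{\ln(1/\zeta)}{\epsilon^2T}\Big)^{1/(m+1)}\Big\}\Big).$$

The lower bound uses accept-or-reject requests and budgets $(T/2,T/4,\dots,T/4)$. The matching algorithm allows non-convex requests, needs one bit per user given public coins, and keeps the asymptotic adversarial ratio of Yang et al. We also let reports adapt in stages scheduled in advance. For $m\ge4$, fixed $\epsilon$ and $\zeta=1/T$, $\Theta(\log\log T)$ stages are necessary and sufficient for i.i.d. regret $\widetilde O(\sqrt T)$.

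## 1 Introduction

In online allocation, user $t$ arrives with a context $y_t=(\mathcal X_t,f_t,b_t)$. An action $x_t\in\mathcal X_t$ earns $f_t(x_t)$ and consumes $b_t(x_t)\in\mathbb R_+^m$. With budget $B=\rho T$, the benchmark is

$$\mathrm{OPT}(\mathbf y)=\max\Big\{\sum_{t=1}^Tf_t(x_t):\ \sum_{t=1}^Tb_t(x_t)\le B\Big\}.$$

Yang et al. [1] study a decentralized version in which users coordinate only through privatized reports. Their Definition 5 describes a report as a randomized function of the local context. Their algorithm PPOA-DMD uses one further input: each user reports her consumption at a price computed from all earlier reports. It is thus sequentially interactive, with $T$ rounds of feedback. We ask:

*How much of this feedback can be removed, and what regret is possible with none?*

There are two challenges. **(1) Reporting before the price is known.** A single report must describe consumption at whichever price is eventually used. **(2) Ruling out every encoding.** A lower bound must cover arbitrary reports, including those from which the optimal price is easy to learn.

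Our contributions, for fixed $m$ and in the parameter range of the abstract, are as follows.

- We prove that non-interactive LDP forces regret of order $T^{m/(m+1)}$, with the exact dependence on $\epsilon$ and $\zeta$ (Theorem 1). With two resources the exponent is already $2/3$.
- We match this bound up to constants, with an algorithm that also handles adversarial arrivals (Theorem 5).
- We show that $O(\log\log T)$ prescheduled stages recover the i.i.d. regret of [1] up to a factor $\log\log T$ (Theorem 6). For $m\ge4$ and fixed $\epsilon$, regret $\widetilde O(\sqrt T)$ requires this many (Theorem 2).

## 2 Application Examples

Limited feedback is relevant to both main applications in [1].

**Multi-Tenant Data Centers.** With non-interactive reports, tenants can submit in parallel before a peak period, and the operator can answer with one broadcast. Our lower bound also covers this one-shot protocol.

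**Battery-Powered Edge Computing.** A device's randomizer may be audited software that is costly to replace. The number of stages counts the versions that must be deployed.

## 3 Related Work

**Online Allocation.** Our analysis of dual descent and its stopping time follows Balseiro, Lu and Mirrokni [2]. The projected noisy update and the reserved budget gap come from [1].

**Private Resource Allocation.** Huang and Zhu [3] give an online jointly private packing algorithm that also perturbs responses to current prices. Their lower bound, by reduction from counting queries, concerns a trusted allocator. We know of no earlier tight regret bound for non-interactive LDP allocation with several resources.

**Interaction in Local Privacy.** Smith, Thakurta and Upadhyay [4] minimize $m$-dimensional convex losses non-interactively with error $\widetilde O((\epsilon^2n)^{-1/(m+1)})$ from $n$ users. This is the closest upper bound, and it has the same exponent as ours. However, a near-minimizer of the dual need not satisfy the budgets. Dagan and Feldman [5] prove that interaction is necessary for learning in growing dimension, which leaves the exponent at fixed dimension undetermined.

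We use several known ideas. Our one-bit randomizer and information inequality are variants of those of Duchi, Jordan and Wainwright [6]. Our encoding is a factorization mechanism, as studied by Edmonds, Nikolov and Ullman [7]. Lemma 8 is the classical smoothing estimate for the Radon transform [8], and the related discrepancy of halfspaces was applied to central privacy in [9]. Schedules with $\log\log T$ stages are familiar from batched bandits [10].

## 4 Performance Metrics, Privacy Definitions and Performance Limits

**Assumption 1.** For each context, $\{(f(x),b(x)):x\in\mathcal X\}$ is a compact subset of $[0,1]^{m+1}$ containing the origin, which is the null action. Also $\rho\in(0,1]^m$, and we put $\alpha=1/\min_j\rho_j$.

Throughout, $m\ge2$, $0<\epsilon\le1$ and $0<\zeta\le1/T$. The letters $c,C$ denote small and large positive constants depending only on $m$ and $\alpha$, and $T\ge C$. Write

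$$\ell=\ln(1/\zeta),\qquad\gamma=\min\{1,(\ell/(\epsilon^2T))^{1/(m+1)}\}.$$

### 4.1 Performance Metrics

As in [1], an algorithm is **$\zeta$-feasible** if, on every context sequence, it respects all budgets with probability at least $1-\zeta$. Let $F$ be its total reward. Its **regret** on a distribution $P$ is $\mathbb E[\mathrm{OPT}-F]$ for contexts drawn i.i.d. from $P$. The algorithm does not know $P$.

For $\mu\in\mathbb R^m$, define

$$D_y(\mu)=\max_x\{f(x)+\mu^\top(\rho-b(x))\},\qquad D(\mu)=\mathbb E_{y\sim P}D_y(\mu).$$

Fix a measurable maximizer $x_y(\mu)$ and let $u_y(\mu)=b(x_y(\mu))$. Then $D_y$ is convex with subgradient $\rho-u_y$. Weak duality gives $\mathbb E\,\mathrm{OPT}\le TD(\mu)$ for $\mu\ge0$.

### 4.2 Privacy Definitions and Performance Limits

A randomizer $\mathcal M$ is $(\epsilon,\delta)$-LDP if $\Pr[\mathcal M(y)\in O]\le e^\epsilon\Pr[\mathcal M(y')\in O]+\delta$ for all $y,y',O$. Report spaces are standard Borel.

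**Definition 1.** In a **$k$-stage** algorithm, the rounds are split in advance into $k$ consecutive intervals. User $t$ publishes one $(\epsilon,\delta)$-LDP report. Her randomizer may depend on $t$, public coins and reports from earlier stages. Her action may depend on her context, her private coins, public coins and *all* earlier reports. The case $k=1$ is called **non-interactive**.

PPOA-DMD has $k=T$, so the following limits do not contradict its guarantee.

**Theorem 1.** Let $\rho=(\frac12,\frac14,\dots,\frac14)$ and $\delta\le c/T$. Every $\zeta$-feasible non-interactive algorithm has regret at least $c\gamma T$ on some distribution of accept-or-reject requests. This holds even if every action may depend on all $T$ reports.

The hard instance puts each request within $O(\gamma)$ of indifference at a random price. A small perturbation raises the demand at that price by order $\gamma T$. Reports designed without knowing the price cannot reliably detect it.

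**Theorem 2.** Let $m\ge4$, with $\rho$ and $\delta$ as in Theorem 1. Every $\zeta$-feasible $k$-stage algorithm has worst-case i.i.d. regret at least

$$c\,T^{(1+4^{-k})/2}-C\sqrt T.$$

In particular, regret $\sqrt T\,(\log T)^{O(1)}$ requires $k=\Omega(\log\log T)$.

Both theorems are proved in Appendix A.

## 5 Non-Interactive Algorithm

### 5.1 Algorithm Design

Each user encodes her entire demand function on a grid of prices. The first ingredient privatizes a vector $\Phi$ with $\|\Phi\|_2\le1$. Add a coordinate to make it a unit vector, and let $G$ be a public standard Gaussian vector. Report $z=\operatorname{sign}\langle G,\Phi\rangle$, flipped with probability $1/(1+e^\epsilon)$. Anyone can then compute

$$\widehat\Phi=\sqrt{\pi/2}\,\coth(\epsilon/2)\,zG.$$

**Lemma 3.** The bit $z$ is $(\epsilon,0)$-LDP. For fixed $q$, the error $\langle q,\widehat\Phi-\Phi\rangle$ is centered and sub-Gaussian with scale $C\|q\|_2/\epsilon$.

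The second ingredient compresses demand functions. Let $h=2^{-J}$ with $J\ge0$ an integer, and let $\lfloor\mu\rfloor$ round $\mu$ down to $\alpha h\mathbb Z^m$.

**Lemma 4.** There are vectors $\Phi(y)$ and $q_j(\mu)$ of dimension $O(h^{-m})$ such that, for all contexts $y$, resources $j$ and prices $\mu\in[0,\alpha]^m$,

$$u_{y,j}(\lfloor\mu\rfloor)=\langle q_j(\mu),\Phi(y)\rangle,\qquad\|\Phi(y)\|_2\le1,\qquad\|q_j(\mu)\|_2\le Ch^{-(m-1)/2}.$$

**Algorithm 1.** If $\gamma=1$, always take the null action. Otherwise choose $h=2^{-J}\in(\gamma/2,\gamma]$ and set

$$\sigma=Ch^{-(m-1)/2}/\epsilon,\qquad\Gamma=C\sigma\sqrt{T\ell},\qquad\eta=1/(\sigma\sqrt T),\qquad\mu_1=0.$$

At round $t$:

1. User $t$ publishes the bit for $\Phi(y_t)$, using a fresh Gaussian vector.
2. She pre-selects $\hat x_t=x_{y_t}(\lfloor\mu_t\rfloor)$.
3. She takes $\hat x_t$ if $\sum_{i<t'}\tilde b_i\le B-(\Gamma+1)\mathbf 1$ for all $t'\le t$. Otherwise she takes the null action.
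4. Everyone computes $\tilde b_{t,j}=\langle q_j(\mu_t),\widehat\Phi_t\rangle$ and projects $\mu_t-\eta(\rho-\tilde b_t)$ onto $[0,\alpha]^m$ to obtain $\mu_{t+1}$.

The price enters the decoding in Step 4, but not the report in Step 1.

### 5.2 Performance Guarantee

**Theorem 5.** Algorithm 1 is non-interactive, $(\epsilon,0)$-LDP and $\zeta$-feasible. Its regret on every distribution is at most $C\gamma T$. On every fixed sequence, with probability at least $1-\zeta$,

$$F\ge\mathrm{OPT}/\alpha-C\gamma T.$$

The proofs are in Appendix B. For fixed $\epsilon$ and $\zeta=1/T$, the last bound gives the asymptotic competitive ratio $1/\alpha$ obtained in [1].

## 6 Algorithm with Few Stages and Performance Analysis

With some feedback, the grid can be confined to near-optimal prices. Each stage estimates reward and consumption on a grid fitted to a sublevel set of the dual. The estimates determine a policy and a finer grid for the next stage. Appendix C gives the algorithm and proves the following.

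**Theorem 6.** There is a $\zeta$-feasible $(\epsilon,0)$-LDP algorithm with $O(\log\log T)$ stages whose regret on every distribution is at most $C\epsilon^{-1}\sqrt{T\ell}\,\log\log T$.

## 7 Conclusion

For fixed $m\ge2$, removing price feedback from the reports raises the regret exponent from the $1/2$ achieved in [1] to exactly $m/(m+1)$. Under i.i.d. arrivals, $O(\log\log T)$ stages restore it.

**Limitations and future work.** Our constants can be exponential in $m$, and Algorithm 1 computes $O(\gamma^{-m})$ best responses per user. Theorem 2 does not cover $m\le3$ or adaptively timed stages. Theorem 6 gives no adversarial reward guarantee. We do not determine the exact exponent for fixed $k\ge2$.

## References

1. J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. arXiv:2611.17554, 2026.
2. S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.
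3. Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.
4. A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P 2017.
5. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
6. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
7. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
8. F. Natterer. *The Mathematics of Computerized Tomography*. 1986.
9. S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
10. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

## A Proofs of the Performance Limits

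### A.1 The Hard Instance and Its Information Content

Let $d=2m+1$, let $\xi_1,\dots,\xi_d$ be independent uniform signs, and put

$$s=\sum_i\xi_i,\qquad\psi=(-1)^m\prod_i\xi_i.$$

Then $s$ is odd, $\psi$ is a function of $s$, $\mathbb E\psi=0$, and

$$\kappa:=\mathbb E[\psi\mathbf 1\{s>0\}]=(-1)^m2^{-d}\sum_{i=0}^m(-1)^i\binom di=2^{-d}\binom{2m}m>0.$$

Fix $\mu\in\Omega=[\frac1{4m},\frac1{2m}]^m$ and $0<h\le h_0=1/(8md)$. Draw $\beta$ uniformly from $[0,1]^{m-1}$, independently of $s$. An accepted request has consumption and reward

$$b=(1,\beta),\qquad v=\mu^\top b+hs\in[0,1].$$

Call this distribution $P_{\mu,0}$. For $|a|\le1$, let $P_{\mu,a}$ have density $1+a\psi$ with respect to it.

**Lemma 7.** For every $(\epsilon,\delta)$-LDP randomizer $\mathcal M$, there are a distribution $\nu$ on reports and functions $g_z$ from contexts to $[-1,1]$ with the following property. For all context distributions with $P\le2P'$,

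$$\chi^2(\mathcal MP\,\|\,\mathcal MP')\le48\epsilon^2\int\Big(\int g_z\,d(P-P')\Big)^2\nu(dz)+38\delta.$$

*Proof.* Let $\nu$ be the report distribution of any fixed context. Take the density of the part of $\mathcal M(y)$ that is absolutely continuous with respect to $\nu$, and clip it to $[e^{-\epsilon},e^\epsilon]$. Write the result as $1+2\epsilon g_z(y)$, so that $|g_z|\le1$. By privacy, the positive and negative parts of

$$E_y=\mathcal M(y)-(1+2\epsilon g_z(y))\nu$$

each have mass at most $\delta$.

With respect to a common dominating measure, let $A,\Delta,w,n$ be the densities of $\mathcal MP'$, $\mathcal MP-\mathcal MP'$, $\int|E_y|\,dP'$ and $\nu$. Put $\bar g=\int g_z\,d(P-P')$. Since $|P-P'|\le P'$,

$$|\Delta|\le A,\qquad|\Delta|\le2\epsilon|\bar g|n+w,\qquad n/3-w\le A\le3n+w.$$

Where $w\ge n/6$, we have $\Delta^2/A\le A\le19w$. Elsewhere $A>n/6>w$, so $\Delta^2/A\le48\epsilon^2\bar g^2n+2w$. Integrate and use $\int w\le2\delta$. ∎

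**Lemma 8.** For measurable $g(\beta,v)$ with $|g|\le1$, and $\mu$ uniform on $\Omega$,

$$\mathbb E_\mu\Big(\int g\psi\,dP_{\mu,0}\Big)^2\le Ch^{m-1}.$$

*Proof.* Extend $g$ by zero outside $[0,1]^m$. For $\mu=(\mu_1,\mu')\in\mathbb R^m$, let

$$K(\mu)=\mathbb E[\psi\,g(\beta,\mu_1+\beta^\top\mu'+hs)].$$

Let hats denote Fourier transforms in $\mu_1$ for $K$, and in $v$ for $g$. Then

$$\widehat K(\omega,\mu')=\mathbb E[\psi e^{2\pi i\omega hs}]\int\hat g(\beta,\omega)e^{2\pi i\omega\beta^\top\mu'}d\beta.$$

The first factor has modulus $|\sin(2\pi\omega h)|^d$. For $\omega\ne0$, Plancherel's theorem in $\mu'$ gives

$$\int|\widehat K(\omega,\mu')|^2d\mu'=\frac{\sin^{2d}(2\pi\omega h)}{|\omega|^{m-1}}\int|\hat g(\beta,\omega)|^2d\beta.$$

The fraction is at most $(2\pi h)^{m-1}$, because $2d\ge m-1$. Integrating over $\omega$ gives $\int K^2\le(2\pi h)^{m-1}\int g^2\le(2\pi h)^{m-1}$. Divide by the volume of $\Omega$. ∎

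Call $\lambda\in[0,1]^m$ a *clearing price* if some best response to $\lambda$, with random tie-breaking, has mean consumption exactly $\rho$. Define

$$\mathrm{gap}_t=D_{y_t}(\lambda)-f_t(x_t)-\lambda^\top(\rho-b_t(x_t))\ge0,$$

and let $X$ be the total use of resource 1.

**Lemma 9.** At a clearing price, the regret $R$ of a $\zeta$-feasible algorithm satisfies

$$R+C\sqrt T\ge\mathbb E\sum_t\mathrm{gap}_t+\lambda_1\mathbb E|X-T/2|.$$

*Proof.* The clearing rule earns $D(\lambda)$ per round in expectation. Follow it until it would first exceed a budget. If this happens at round $\tau$ for resource $j$, then $\rho_j(T-\tau)$ is at most the largest centered partial sum of consumption of resource $j$. By Doob's inequality, the expected number of lost rounds is $O(\sqrt T)$. Hence $\mathbb E\,\mathrm{OPT}\ge TD(\lambda)-C\sqrt T$.

For the algorithm,

$$TD(\lambda)-\mathbb EF=\mathbb E\sum_t\mathrm{gap}_t+\mathbb E\,\lambda^\top\Big(B-\sum_tb_t(x_t)\Big).$$

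On feasible runs, the last random variable is at least $\lambda_1|X-T/2|$. The other runs cost at most $CT\zeta\le C$ in this comparison. ∎

### A.2 Proof of Theorem 1

Set $a=h=c\gamma$. Let $Z$ consist of the public coins and all reports. Write $\mathbb E_0$ and $\mathbb E_a$ for expectations under $P_{\mu,0}$ and $P_{\mu,a}$, and let $\bar\psi_t=\mathbb E_0[\psi_t\mid Z]$.

**The reports carry little information.** Given the public coins, the second moment of $\bar\psi_t$ equals $\chi^2(\mathcal M_tP_{\mu,1}\|\mathcal M_tP_{\mu,0})$. By non-interactivity, $\mathcal M_t$ is independent of $\mu$. Averaging with Lemmas 7 and 8, we can fix $\mu\in\Omega$ such that

$$I:=\sum_t\mathbb E_0\bar\psi_t^2\le CT(\epsilon^2h^{m-1}+\delta).$$

For small enough $c$, this gives $I\le(\kappa/12)^2T$ and $a^2I\le\ell/4$. The likelihood ratio of $Z$ is $\prod_t(1+a\bar\psi_t)$. Since $\mathbb E_0\bar\psi_t=0$ and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,

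$$\mathrm{KL}(\mathrm{Law}_0(Z)\,\|\,\mathrm{Law}_a(Z))\le a^2I\le\ell/4.\tag{1}$$

**Low regret constrains the actions.** The price $\mu$ clears $P_{\mu,0}$, with the rule that accepts exactly when $s>0$. Let $M$ count the rounds in which $x_t\ne\mathbf 1\{s_t>0\}$. Each has gap at least $h$. Suppose that the left side of Lemma 9 satisfies

$$R+C\sqrt T\le\frac{\kappa aT}{12(4m+1)}.\tag{2}$$

Since $\mu_1\ge1/(4m)$, that lemma gives $\mathbb E_0[\,|X-T/2|+aM\,]\le\kappa aT/12$. Define

$$W=|X-T/2|+aM+a\Big|\sum_t\psi_t\mathbf 1\{s_t>0\}-\kappa T\Big|+a\sum_t|\bar\psi_t|.$$

By Cauchy–Schwarz, $\mathbb E_0W\le\kappa aT/12+a\sqrt T+a\sqrt{TI}\le\kappa aT/4$.

**Those actions overspend under the perturbation.** Each report involves only one user's context and private coins. Given $Z$, the users, and hence their actions, are therefore independent under both distributions. Bayes' rule gives

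$$(1+a\bar\psi_t)\,\mathbb E_a[x_t\mid Z]=\mathbb E_0[x_t(1+a\psi_t)\mid Z].$$

Summing over $t$, with $x_t\in\{0,1\}$ and $X=\sum_tx_t$, yields

$$\mathbb E_a[X\mid Z]\ge T/2+\kappa aT-\mathbb E_0[W\mid Z].$$

By Markov's inequality, the event $\mathcal E=\{\mathbb E_a[X\mid Z]\ge T/2+\kappa aT/2\}$ has $\Pr_0(\mathcal E)\ge1/2$. Data processing in (1) gives

$$\ell/4\ge\tfrac12\ln(1/\Pr\nolimits_a(\mathcal E))-\ln2,$$

so $\Pr_a(\mathcal E)\ge\sqrt\zeta/4$.

The conditional variance of $X$ is at most $T/4$, and $a\sqrt T\ge cT^{1/6}$. By Chebyshev's inequality, $\Pr_a(X>T/2\mid Z)\ge1/2$ on $\mathcal E$. The algorithm thus overspends with probability at least $\sqrt\zeta/8>\zeta$, a contradiction.

So (2) fails. Since $aT\ge cT^{2/3}$, we conclude that $R\ge c\gamma T$. ∎

### A.3 Proof of Theorem 2

Let the stages end at $N_1<\dots<N_k=T$, and put $N_0=0$. Let $R$ be the worst-case regret. Fix a stage $i$ and set

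$$N=\max\{N_{i-1},1\},\qquad p=c/\sqrt N,\qquad h=h_0(N/N_i)^{1/(m-1)}.$$

**Two distributions with different clearing prices.** Define $Q_{\mu,\pm}$ as a mixture of:

- a filler request with reward $1$ and consumption $\rho$, with weight $1-p$;
- $P_{\mu,\pm1/3}$, with weight $p(1-\kappa/4)$;
- a request as in A.1 but with $s=0$, with weight $p\kappa/4$.

Among non-fillers, $\Pr(\pm s>0)=(1-\kappa/4)(1/2+\kappa/3)>1/2$. Thus $s$ has medians $s_+\ge1$ and $s_-\le-1$ under the two distributions.

The price $\mu+hs_\pm e_1$ clears $Q_{\mu,\pm}$, by accepting all fillers and the half of the other requests with the largest $s$. A request with $s=0$ has gap at least $h$ if accepted under $+$ or rejected under $-$. Such a request has the same law under both signs and is independent of earlier reports.

Let $\mathrm{TV}_\mu$ be the total variation distance between the two laws of the public coins and the first $N_i$ reports. Adding Lemma 9 for the two signs gives

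$$2(R+C\sqrt T)\ge N_i\,h\,(p\kappa/4)(1-\mathrm{TV}_\mu).\tag{3}$$

**The sign stays hidden through stage $i$.** Compare the history before stage $i$ with the history when every user is a filler. Apply Lemma 7 with $P$ the point mass on the filler and $P'=Q_{\mu,\pm}$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence is at most $CN(p^2+\delta)$. For small $c$, Pinsker's inequality bounds the distance by $1/8$ for each sign.

Replace that history by the all-filler history under both signs, at a total cost of $1/4$ in $\mathrm{TV}_\mu$. The randomizers of stage $i$ are now independent of $\mu$. Moreover,

$$Q_{\mu,+}\le2Q_{\mu,-},\qquad Q_{\mu,+}-Q_{\mu,-}=\tfrac23p(1-\kappa/4)\,\psi P_{\mu,0}.$$

By Lemmas 7 and 8, the divergence contributed by stage $i$, averaged over $\mu$, is at most $CN_i(p^2h^{m-1}+\delta)\le1/8$. Pinsker's inequality gives some $\mu$ with $\mathrm{TV}_\mu\le1/2$. Since $\frac12-\frac1{m-1}\ge\frac16$, (3) implies

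$$R+C\sqrt T\ge c\sqrt{N_i}\,(N_i/N)^{1/6}.$$

**Combining the stages.** With these constants, put $\Lambda=(R+C\sqrt T)/(c\sqrt T)$ and $w_i=\ln(T/\max\{N_i,1\})$. The last inequality becomes

$$w_{i-1}+2\ln\Lambda\le4(w_i+2\ln\Lambda).$$

Since $w_0=\ln T$ and $w_k=0$, we obtain $\ln T\le2(4^k-1)\ln\Lambda$. Hence $\Lambda\ge T^{4^{-k}/2}$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 3

The bit is randomized response for every value of $G$. Rotational symmetry gives $\mathbb E[zG]=\tanh(\epsilon/2)\sqrt{2/\pi}\,\Phi$, so $\widehat\Phi$ is unbiased. Finally, $|\langle q,\widehat\Phi\rangle|$ is the absolute value of a Gaussian with standard deviation $O(\|q\|_2/\epsilon)$. Centering changes the sub-Gaussian scale by at most a constant factor. ∎

### B.2 Proof of Lemma 4

Fix $y$ and write $u=u_y$. For $0\le i\le J$, let $\mathcal G_i=\alpha2^{-i}\{0,\dots,2^i\}^m$, and let $\lfloor\cdot\rfloor_i$ round down to this grid. For $\lambda\in\mathcal G_i$, define

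$$\Delta_0(\lambda)=u(\lambda),\qquad\Delta_i(\lambda)=u(\lambda)-u(\lfloor\lambda\rfloor_{i-1})\quad(i\ge1).$$

Then $u(\lfloor\mu\rfloor_J)=\sum_i\Delta_i(\lfloor\mu\rfloor_i)$. We claim that

$$\sum_{\lambda\in\mathcal G_i}\|\Delta_i(\lambda)\|_2^2\le C2^{i(m-1)}.\tag{4}$$

This is clear for $i=0$. For $i\ge1$, put $w=\alpha2^{-i}$, $r=(m+1)w$ and

$$V(\lambda)=\sum_j\big(u_j(\lambda-re_j)-u_j(\lambda+re_j)\big).$$

Each summand is nonnegative, because $u_j$ is nonincreasing in direction $e_j$. Consider

$$\varphi(\mu)=D_y(\mu)-D_y(\lambda)-(\rho-u(\lambda))^\top(\mu-\lambda).$$

This function is convex and nonnegative, vanishes at $\lambda$, and has subgradient $u(\lambda)-u(\mu)$. Hence $\varphi(\lambda\pm re_j)\le rV(\lambda)$. By convexity, the same bound holds on the $\ell_1$ ball of radius $r$ about $\lambda$.

With $\lambda'=\lfloor\lambda\rfloor_{i-1}$, that ball contains every point $\lambda'\pm we_j$. The subgradient inequality at $\lambda'$ gives $\|\Delta_i(\lambda)\|_\infty\le(m+1)V(\lambda)$. Since also $\|\Delta_i(\lambda)\|_\infty\le1$,

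$$\|\Delta_i(\lambda)\|_2^2\le m(m+1)V(\lambda).$$

Along a grid line in direction $e_j$, the $j$th summand of $V$ telescopes to at most $2(m+1)$. There are $(2^i+1)^{m-1}$ lines in each direction, which proves (4).

Let $\omega_i=2^{i(m-1)/4}$. Let $\Phi(y)$ list all the numbers $\Delta_{i,j}(\lambda)/\omega_i$. Let $q_j(\mu)$ have entry $\omega_i$ at position $(i,\lfloor\mu\rfloor_i,j)$ for each $i$, and zeros elsewhere. Their inner product is $u_j(\lfloor\mu\rfloor_J)$. Both squared norms are at most $C\sum_i\omega_i^2\le Ch^{-(m-1)/2}$, because $m\ge2$. Rescale the two vectors by reciprocal factors independent of $y$. ∎

### B.3 Proof of Theorem 5

Privacy and non-interactivity follow from Step 1. The case $\gamma=1$ is trivial, so assume $\gamma<1$, which implies $\ell<T$. Put $\hat b_t=b_t(\hat x_t)$ and $n_t=\tilde b_t-\hat b_t$.

The price $\mu_t$ is independent of round $t$'s coins. By Lemmas 3 and 4, each coordinate of $n_t$ is conditionally centered and sub-Gaussian with scale $\sigma\ge1$. For any fixed context sequence, with probability at least $1-\zeta$,

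$$\max_\tau\Big\|\sum_{t\le\tau}n_t\Big\|_\infty\le\Gamma,\qquad\max_\tau\Big|\sum_{t\le\tau}\mu_t^\top n_t\Big|\le\Gamma,\qquad\sum_t\|\rho-\tilde b_t\|_2^2\le C\sigma^2T.$$

The first two bounds are the maximal Azuma inequality. The third follows from Markov's inequality, since $\exp(\|\rho-\tilde b_t\|_2^2/(C\sigma^2))$ has conditional mean at most $2$. On this event, Step 3 ensures feasibility.

Let $\tau$ be the number of rounds that pass Step 3. For $\lambda\in[0,\alpha]^m$, projected gradient descent satisfies

$$\sum_{t\le\tau}(\mu_t-\lambda)^\top(\rho-\tilde b_t)\le\frac{m\alpha^2}{2\eta}+\frac\eta2\sum_t\|\rho-\tilde b_t\|_2^2.$$

Therefore $\sum_{t\le\tau}(\mu_t-\lambda)^\top(\rho-\hat b_t)\le C\Gamma$.

If $\tau=T$, take $\lambda=0$. Otherwise some resource has $\sum_{t\le\tau}\hat b_{t,j}\ge\rho_jT-2\Gamma-1$, and we take $\lambda=e_j/\rho_j$. In both cases,

$$\sum_{t\le\tau}\mu_t^\top(\rho-\hat b_t)\le-(T-\tau)+C\Gamma.$$

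Rounding the price loses at most $Ch$ per round, so $f_t(\hat x_t)+\mu_t^\top(\rho-\hat b_t)\ge D_{y_t}(\mu_t)-Ch$. Since $\Gamma+hT\le C\gamma T$,

$$F\ge\sum_{t\le\tau}D_{y_t}(\mu_t)+(T-\tau)-C\gamma T.\tag{5}$$

**Adversarial setting.** Mixing any action $x$, with weight $1/\alpha$, and the null action shows that $D_y(\mu)\ge f(x)/\alpha$ for $\mu\ge0$. So (5) gives $F\ge\mathrm{OPT}/\alpha-C\gamma T$.

**I.i.d. setting.** Both $\mu_t$ and the event $\{t\le\tau\}$ are determined before round $t$. Both $D(\mu_t)$ and $1$ are at least $\mathbb E\,\mathrm{OPT}/T$. Taking expectations in (5), and charging $CT\zeta\le C$ for the failure event, proves the regret bound. ∎

## C Proof of Theorem 6

### C.1 Refining the Price Region

To remove the constraint $\mu\ge0$, define $H(\mu)=D(\mu)+2\|\mu^-\|_1$ on $\mathbb R^m$, where $\mu=\mu^+-\mu^-$. Since $D$ is $1$-Lipschitz in $\ell_1$,

$$H(\mu)\ge D(\mu^+)+\|\mu^-\|_1\ge\|\mu\|_1/\alpha.$$

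Thus $H$ has a minimizer $\mu^*\ge0$, with value $H^*\in[\mathbb E\,\mathrm{OPT}/T,1]$. Let $L(r)=\{H\le H^*+r\}$.

For a price $s$, put $F_s=\mathbb Ef(x_y(s))$ and $U_s=\mathbb Eu_y(s)$. With the indicator taken coordinatewise, the affine function

$$A_s(\mu)=F_s+\mu^\top(\rho-U_s-2\cdot\mathbf 1\{s<0\})$$

lies below $H$ and equals it at $s$.

Set $c_0=1/(28\alpha m^{5/2})$. Call a parallelepiped $\Pi$ an *$r$-frame* if it contains $L(r)$ and $L(r)$ contains a translate of $c_0\Pi$. Since $H$ is $3$-Lipschitz in $\ell_1$, the cube $[-2\alpha,2\alpha]^m$ is a $1$-frame. Every $r$-frame with $r\le1$ lies within distance $C$ of the origin.

**Lemma 10.** Let $0<r\le1$, $0<\theta\le1/3$ and $r'=\theta r$. An $r$-frame determines a set $S$ of $O(\theta^{-m})$ prices with the following property. From estimates of $(F_s,U_s)_{s\in S}$ accurate to $cr'$, one can compute:

1. a distribution on $S$ whose best responses have mean reward at least $H^*-Cr'$ and mean consumption at most $\rho+Cr'\mathbf 1$;
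2. an $r'$-frame.

*Proof.* Use affine coordinates in which $\Pi=[-1,1]^m$. Let $S=c_0\theta\mathbb Z^m\cap3\Pi$ and $M=\max_{s\in S}A_s\le H$.

For $\mu\in3\Pi$, the set $(1-\theta)\mu+\theta L(r)$ lies in $3\Pi$ and contains a cube of side $2c_0\theta$. It therefore contains a point $s=(1-\theta)\mu+\theta\lambda$ of $S$, with $\lambda\in L(r)$. Since $H(s)=A_s(s)$ and $A_s$ is affine,

$$H(s)-H^*\le(1-\theta)(M(\mu)-H^*)+\theta r.\tag{6}$$

Hence $M\ge H^*-2r'$ on $3\Pi$. If $\mu$ is on the boundary of $3\Pi$, then $s\notin\Pi$, and (6) gives $M(\mu)>H^*+r$. Since $M$ is convex and $M(\mu^*)\le H^*$, it follows that $M\ge H^*-2r'$ everywhere.

By linear programming duality, some convex combination of the $A_s$ is a constant of value at least $H^*-2r'$. That mixture has reward at least $H^*-2r'$ and consumption at most $\rho$. Maximizing estimated reward, subject to estimated consumption at most $\rho+cr'\mathbf 1$, gives the first output.

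The estimates also define a convex function $\widehat M$ with $|\widehat M-M|\le r'$ on $3\Pi$. Its minimum there lies in $[H^*-3r',H^*+r']$. Put

$$K=\{\mu\in3\Pi:\widehat M(\mu)\le\min_{3\Pi}\widehat M+5r'\}.$$

Then $L(r')\subseteq K$, and $M\le H^*+7r'$ on $K$. By (6),

$$(1-\theta)K\subseteq L(8r')-\theta L(r).$$

Convexity gives $L(ar')-\mu^*\subseteq a(L(r')-\mu^*)$ for $a\ge1$. Therefore $K-K\subseteq14(L(r')-L(r'))$.

John's theorem places every convex body between an ellipsoid and its concentric $m$-fold dilation. Applied to $K$, it gives a parallelepiped $\Pi'\supseteq K$ with a translate of $m^{-3/2}\Pi'$ inside $K$. Applied to $L(r')$, it shows that $L(r')$ contains a translate of $(L(r')-L(r'))/(2m)$. Thus $L(r')$ contains a translate of $\Pi'/(28m^{5/2})$, and $\Pi'$ is an $r'$-frame. ∎

### C.2 The Algorithm and Its Regret

**Schedule.** Let $r_*=C_1\sqrt{\ell/(\epsilon^2T)}$ for a large constant $C_1$. If $r_*\ge1$, the null policy suffices. Otherwise start with $r_1=1$. While $\theta_i=(r_*/r_i)^{1/(m+2)}\le1/3$, give stage $i$ length

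$$n_i=\lceil Tr_*/r_i\rceil$$

and set $r_{i+1}=\theta_ir_i$. The final stage takes any remaining rounds and has $r_i\le3^{m+2}r_*$. This schedule does not depend on the data. Each stage multiplies $\ln(r_i/r_*)$ by $(m+1)/(m+2)$, so there are $k=O(\log\log T)$ stages.

**Actions and reports.** In stage 1, users pre-select the null action. Later, each user pre-selects her best response to a fresh price drawn from the previous stage's mixture. If that stage's linear program was infeasible, she pre-selects the null action.

Each user applies Lemma 3 twice, with privacy $\epsilon/2$ each time. One bit encodes her pre-selected consumption. The other encodes her table $(f(x_y(s)),u_y(s))_{s\in S}$ for the current set $S$ of Lemma 10, scaled down by $C\theta_i^{-m/2}$. Both randomizers depend only on earlier stages.

Users stop by Step 3 of Algorithm 1, with $\Gamma=C\sqrt{T\ell}/\epsilon$. Stopping changes their actions but not their reports. As in B.3, the algorithm is $\zeta$-feasible on every sequence.

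**Regret.** Since $\ell\ge\ln T$ and $|S|\le CT$, a union bound shows that, with probability at least $1-1/T$, the averaged tables in every non-final stage have error at most

$$\frac{C\theta_i^{-m/2}}\epsilon\sqrt{\frac\ell{n_i}}\le\frac C{C_1}\theta_ir_i.$$

For large $C_1$, Lemma 10 applies by induction. The pre-selected actions of stage $i$ then have mean reward at least $H^*-Cr_i$ and mean consumption at most $\rho+Cr_i\mathbf 1$. Over any one stage, these errors sum to $O(Tr_*)$.

By Azuma's inequality, with probability $1-O(1/T)$, the total pre-selected reward is at least $TH^*-CkTr_*$. On the same event, every prefix of length $t$ has estimated consumption at most $\rho t+CkTr_*\mathbf 1$. Stopping therefore discards only $O(kTr_*)$ rounds. The regret is $O(kTr_*)=O(\epsilon^{-1}\sqrt{T\ell}\,\log\log T)$. ∎
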